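# Which Fisher Information Spectra Can a Battery Guarantee? A Determinant Threshold for Causal Smart-Meter Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Farokhi and Sandberg measure the privacy of a household that masks its load with a battery by the Fisher information matrix of the meter readings. This paper asks which upper bounds on the eigenvalues of that matrix a continuously differentiable charging policy can guarantee at every load. The battery is lossless and has no rate limit, the loads are arbitrary positive vectors, and eigenvalues are taken relative to the greedy cosine-squared policy. For causal policies and every horizon $T$, a list of bounds can be guaranteed if its product exceeds one, and cannot if its product is below one. The achieving policies are explicit and arbitrarily close to the greedy policy in total variation. Consequently, for $T\ge2$, any battery can make the Cramér-Rao bound for unbiased estimation of the load arbitrarily large at all loads at once. For a single linear query, in contrast, the best guarantee is finite and is computed exactly. Causality matters: one slot of look-ahead achieves products arbitrarily close to $(3/\pi)^{2\lfloor T/2\rfloor}$, while no policy goes below $4^{-T}$.**

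***Index Terms*—Data Privacy; Fisher Information; Causality; Convex Integration.**

## I. Introduction

A battery placed between a household and its smart meter can hide part of the consumption profile. Farokhi and Sandberg [1] quantify this protection by the Fisher information matrix $\mathcal I(s)$ of the readings about the load $s\in\mathbb R^T$. Their goal is to make the Cramér-Rao bound $\mathrm{Tr}(\mathcal I(s)^{-1})$ large. This objective is not concave, so they mostly work with the convex substitute $\mathrm{Tr}(\mathcal I(s))$, averaged over the loads. They arrive at a greedy policy that ignores the load, and they leave causal use of load measurements for future work.

The trace and the trace of the inverse are two summaries of one spectrum. Moreover, an average does not protect a particular household: one region of loads on which $\mathcal I(s)$ is singular makes the averaged Cramér-Rao bound infinite. This suggests a more basic question. *Which bounds on the individual eigenvalues of $\mathcal I(s)$ can a battery guarantee for all loads simultaneously?*

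In this paper, the question is answered for causal policies, apart from a borderline case. The battery is ideal, the loads are unbounded, and the eigenvalues are normalized to equal one under the greedy policy. Bounds $\mu_1,\dots,\mu_T$ can then be guaranteed if $\prod_k\mu_k>1$, and cannot if $\prod_k\mu_k<1$. Measuring the load thus lets the household move information freely between eigenvalues, but does not let it lower their worst-case product.

This changes the original problem of [1]. Over policies that ignore the load, the supremum of $\mathrm{Tr}(\mathcal I^{-1})$ is $(4T-3)c^2/(4\pi^2)$, where $c$ is the capacity. Over causal policies with $T\ge2$ it is infinite, even when evaluated at the least favourable load. We also show that look-ahead lowers the threshold, and we bound the possible gain.

The closest earlier work is [1] and its sequel [2]. Both derive differential equations for the trace criteria. It is remarked in [2, Remark 1] that bounded noise keeps $\mathrm{Tr}(\mathcal I^{-1})$ bounded; our results show that this does not extend to data-dependent noise. For data-independent noise, the scalar optimality of the cosine-squared density is classical [3], and the largest eigenvalue of the Fisher matrix on a convex body is studied in [4]. Causal battery policies have been optimized for mutual information [5]; see also the survey [6]. Spectral functions of Fisher matrices are used to evaluate privacy mechanisms in [7]–[9]. We know of no earlier description of the attainable spectra.

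Several tools are borrowed. The construction superposes small, fast oscillations, as in the convex integration of Nash and Gromov [10], [11]. Lipschitz maps with singular values prescribed almost everywhere are well known [12]. Here the map must be smooth and triangular, and the bounds must hold at every point. We also use Horn's theorem [13], the IMS localization formula [14], and Besicovitch's cube inequality [15]. The forms that we need are proved below.

Section II states the problems. Section III proves the threshold, and Section IV applies it to the Cramér-Rao bound. Section V treats look-ahead, Section VI gives an example, and Section VII concludes.

## II. Problem Formulation

We use the model of [1]. The load is $s\in\mathcal S:=(0,\infty)^T$, the battery supplies $b\in\mathbb R^T$, and the meter reads $x=s-b$. Let $A$ be the lower triangular matrix of ones. With capacity $c>0$ and initial charge $c_0\in[0,c]$, the feasible set is

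$$\mathcal B=\{b:\ c_0\mathbb 1-Ab\in[0,c]^T\}.$$

As in [1], negative readings are allowed. A policy is a conditional density $p(x|s)$ that vanishes unless $s-x\in\mathcal B$. Its score is $\ell=\nabla_s\log p$, defined where $p>0$, and $\mathcal I(s)=\mathbb E\{\ell\ell^\top\}$.

*Assumption 1:* The density $p$ is continuously differentiable on $\mathbb R^T\times\mathcal S$, and $\mathcal I(s)$ is finite for all $s$.

This is a standing assumption. It covers the greedy policy and all policies satisfying [1, Assumption 2]. Since $\nabla_sp=0$ wherever $p=0$, differentiation under the integral gives

$$\mathbb E\{\ell\}=0,\qquad \nabla_s\mathbb E\{h(x)\}=\mathbb E\{h(x)\ell\}\tag{1}$$

for every locally bounded measurable $h$. This gradient is continuous in $s$.

A policy is *blind* if the law of $b$ does not depend on $s$. It is *causal* if, for each $k$, the law of $(x_1,\dots,x_k)$ depends only on $(s_1,\dots,s_k)$. It has *one slot of look-ahead* if this law may also depend on $s_{k+1}$. Blind policies are causal.

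It is convenient to use the cumulative variables

$$z=As/c,\qquad y=(Ax+c_0\mathbb 1)/c-\tfrac12\mathbb 1 .$$

Feasibility becomes $\|y-z\|_\infty\le\frac12$, and causality keeps its form. The loads fill the cone $\mathcal Z=\{0<z_1<\dots<z_T\}$. Let $4\pi^2G(z)$ be the Fisher matrix of $y$ about $z$, so that

$$\mathcal I(s)=\frac{4\pi^2}{c^2}A^\top G(z)A.\tag{2}$$

The density $\rho_\alpha(t)=\alpha^{-1}\cos^2(\pi t/(2\alpha))\mathbb 1_{|t|\le\alpha}$ has Fisher information $\pi^2/\alpha^2$ for location. The greedy policy of [1] is $y=z+\zeta$ with independent $\zeta_k\sim\rho_{1/2}$. It has $G=I$ and Fisher matrix $\mathcal I_0=4\pi^2A^\top A/c^2$. We use it only as a reference and rely on no optimality statement from [1].

Let $\lambda_1(s)\ge\dots\ge\lambda_T(s)$ be the eigenvalues of $\mathcal I_0^{-1}\mathcal I(s)$, which are those of $G(z)$. A policy *guarantees* the list $\mu_1\ge\dots\ge\mu_T>0$ if $\lambda_k(s)\le\mu_k$ for all $k$ and all $s\in\mathcal S$.

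*Problem 1:* Determine the lists that can be guaranteed.

*Problem 2:* For a nonzero matrix $W\succeq0$, determine

$$\mathcal V(W)=\sup_p\,\inf_{s\in\mathcal S}\mathrm{Tr}(W\mathcal I(s)^{-1}).$$

For singular $\mathcal I$, the trace means the limit of $\mathrm{Tr}(W(\mathcal I+\epsilon I)^{-1})$ as $\epsilon\downarrow0$. With this convention, for $0<V<\infty$,

$$a^\top\mathcal I^{-1}a\le V\iff (a^\top v)^2\le V\,v^\top\mathcal Iv\quad\text{for all }v.\tag{3}$$

## III. Spectra Guaranteed by Causal Policies

*Theorem 1:* Let $\mu_1\ge\dots\ge\mu_T>0$.

(i) If $\prod_k\mu_k<1$, no causal policy guarantees $\mu$. More precisely, for every causal policy and every $\bar s>c$,

$$\sup_{s\in(0,\bar s)^T}\ \prod_{k=1}^T\lambda_k(s)\ge\Big(1-\frac{c^2}{\bar s^2}\Big)^T.\tag{4}$$

(ii) If $\prod_k\mu_k>1$, then for every $\delta>0$ there is a causal policy of class $C^2$ that guarantees $\mu$ and is within total variation distance $\delta$ of the greedy policy at every load. Its Fisher matrix is invertible everywhere, and it admits an unbiased estimator of $s$ with finite variance.

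The next two subsections prove (i), and the third proves (ii).

### A. Scalar Case

*Lemma 1:* Let $p(y|t)$, with $y\in\mathbb R^k$, be a $C^1$ family of densities indexed by an open interval of length $L$. Suppose that the supports are bounded, locally uniformly in $t$, and that $p(y|t)=0$ when $|y_k-t|>\frac12$. If the Fisher information about $t$ is $4\pi^2h(t)$, then $\sup_th(t)\ge1-L^{-2}$.

*Proof:* We may assume that $h$ is bounded. Take a smooth $\varphi$ with compact support in the interval and $\int\varphi^2=1$, and put $v_y(t)=\varphi(t)\sqrt{p(y|t)}$. For almost every $y$, the function $(\partial_tp)^2/p$ is integrable in $t$ over $\{p>0\}$. Approximating $\sqrt p$ by $\sqrt{p+\epsilon}$ then shows that $v_y\in H^1(\mathbb R)$, with

$$(v_y')^2=(\varphi')^2p+\varphi\varphi'\,\partial_tp+\varphi^2\frac{(\partial_tp)^2}{4p}\mathbb 1_{p>0}.$$

Since $v_y$ vanishes outside an interval of length one, Wirtinger's inequality gives $\int(v_y')^2\ge\pi^2\int v_y^2$. Integrate this over $y$. The middle term disappears because $\int\partial_tp\,\mathrm dy=0$, leaving

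$$\int(\varphi')^2+\pi^2\int\varphi^2h\ge\pi^2 .$$

The infimum of $\int(\varphi')^2$ over such $\varphi$ is $\pi^2/L^2$. ∎

### B. Multivariate Case: The Determinant Bound

*Proof of Theorem 1(i):* By causality, the density $p_k$ of $(y_1,\dots,y_k)$ depends only on $(z_1,\dots,z_k)$. Let $4\pi^2H_k$ be its $k\times k$ Fisher matrix and let $h_k=(H_k)_{kk}$. Note that $H_T=G$.

The score of $p_{k-1}$, extended by a zero, is the conditional expectation of the score of $p_k$ given $(y_1,\dots,y_{k-1})$. Hence

$$H_k=\begin{bmatrix}H_{k-1}&0\\0&0\end{bmatrix}+\begin{bmatrix}P&g\\g^\top&h_k\end{bmatrix},$$

where the last matrix is positive semi-definite. If $h_k>0$, then $P-gg^\top/h_k\succeq0$, and

$$\det H_k=h_k\det\big(H_{k-1}+P-gg^\top/h_k\big)\ge h_k\det H_{k-1}.$$

The inequality between the outer terms is trivial if $h_k=0$. Thus

$$\det G(z)\ge h_1(z_1)\,h_2(z_1,z_2)\cdots h_T(z_1,\dots,z_T).$$

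Set $L=\bar s/c$ and $z_0=0$, and fix $0<\epsilon<1-L^{-2}$. Once $z_1,\dots,z_{k-1}$ are chosen, Lemma 1 applied to $p_k$ provides $z_k\in(z_{k-1},z_{k-1}+L)$ with $h_k\ge1-L^{-2}-\epsilon$. This choice does not alter the earlier factors, and the resulting load lies in $(0,\bar s)^T$. Letting $\epsilon\to0$ proves (4). Letting $\bar s\to\infty$ proves the first assertion. ∎

The proof of (4) uses the policy only on $(0,\bar s)^T$, so it also applies when the loads are bounded.

### C. Multivariate Case: Reaching the Threshold

The plan is to distort the load slightly before adding nearly greedy noise. We first need a triangular matrix with the desired singular values. The following lemma is a case of [13], also known as the geometric mean decomposition [16].

*Lemma 2:* If $\sigma_1\ge\dots\ge\sigma_T>0$ and $\prod_k\sigma_k=1$, there is a real lower triangular matrix $U$ with unit diagonal and singular values $\sigma_k$.

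*Proof:* We use induction, the case $T=1$ being trivial. We have $\sigma_1\ge1\ge\sigma_T$. With $t^2=(\sigma_1^2-1)(1-\sigma_T^2)$, the matrix

$$\begin{bmatrix}1&0\\t&\sigma_1\sigma_T\end{bmatrix}$$

has singular values $\sigma_1$ and $\sigma_T$, as its determinant and Frobenius norm show. So $\mathrm{diag}(\sigma_k)$ is orthogonally equivalent to a matrix with first row $(1,0,\dots,0)$ whose lower right block is positive diagonal with determinant one. By induction, orthogonal transformations of the last $T-1$ rows and columns bring that block to the required form. ∎

The next lemma is the main step. It shows that a causal map can stay close to the identity while its singular values are, at every point, essentially bounded by those of $U$.

*Lemma 3:* Let $U$ be lower triangular with unit diagonal, and let $\epsilon>0$. There is a smooth diffeomorphism $\phi$ of $\mathbb R^T$ such that $\phi_k$ depends only on $z_1,\dots,z_k$ and, for all $z$,

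$$\|\phi(z)-z\|_\infty\le\epsilon,\qquad\|\phi'(z)-D(z)UD(z)\|\le\epsilon .$$

Here $D(z)$ is diagonal with entries in $[-1,1]$. In particular, $\sigma_k(\phi'(z))\le\sigma_k(U)+\epsilon$ for all $k$.

*Proof:* Smooth a square wave to obtain a smooth 1-periodic function $\tau:\mathbb R\to[-1,1]$ with mean zero and mean square $1-\eta$, where $0<\eta\le\epsilon/2$. Let $\Psi$ and $\Theta$ be antiderivatives of $\tau$ and $\tau^2-1+\eta$. Both are periodic, hence bounded. Put $N_k=N^{T+1-k}$ and $\tau_k=\tau(N_kz_k)$, and define

$$\phi_k(z)=z_k+\frac{\Theta(N_kz_k)}{N_k}+\tau_k\sum_{j<k}U_{kj}\frac{\Psi(N_jz_j)}{N_j}.\tag{5}$$

Then $\|\phi(z)-z\|_\infty=O(1/N)$ uniformly in $z$. For $j<k$ we have $\partial_j\phi_k=\tau_kU_{kj}\tau_j$, while

$$\partial_k\phi_k=\tau_k^2+\eta+\tau'(N_kz_k)\sum_{j<k}U_{kj}\frac{N_k}{N_j}\Psi(N_jz_j).$$

The last term is uniformly $O(1/N)$, since $N_k/N_j\le1/N$. So for large $N$,

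$$\phi'=DUD+E,\qquad D=\mathrm{diag}(\tau_1,\dots,\tau_T),$$

where $E$ is diagonal with entries in $[\eta/2,2\eta]$.

Because $\partial_k\phi_k\ge\eta/2$, the map can be inverted smoothly one coordinate at a time. Finally, multiplication by a contraction increases no singular value, and adding $E$ changes each by at most $\|E\|\le\epsilon$. ∎

*Proof of Theorem 1(ii):* Put $\sigma_k=\mu_k^{1/2}(\prod_j\mu_j)^{-1/(2T)}$, so that $\prod_k\sigma_k=1$ and $\sigma_k^2<\mu_k$. Take $U$ from Lemma 2 and, for $0<\epsilon<1/4$, take $\phi$ from Lemma 3.

Let $u_\alpha$ be the uniform density on $[-\alpha,\alpha]$, and set $\rho=\rho_{1/2-2\epsilon}*u_\epsilon$. This density is even, of class $C^2$, and supported in $[-\frac12+\epsilon,\frac12-\epsilon]$. Convolution does not increase Fisher information, so its information $J$ satisfies $0<J\le4\pi^2(1-4\epsilon)^{-2}$. Consider the policy

$$y=\phi(z)+\zeta,\qquad\zeta_1,\dots,\zeta_T\sim\rho\ \text{ independent}.\tag{6}$$

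It is feasible, causal, and of class $C^2$. Its matrix $G=(J/4\pi^2)\,\phi'^\top\phi'$ is invertible, and

$$\lambda_k(s)\le\frac{(\sigma_k+\epsilon)^2}{(1-4\epsilon)^2}\le\mu_k$$

for small $\epsilon$. As $\epsilon\to0$, we have $\rho\to\rho_{1/2}$ in $L^1$ and $\phi(z)-z\to0$ uniformly. Continuity of translation in $L^1$ gives the claim about total variation.

It remains to find an unbiased estimator. We first show that convolution with $u_\alpha$ in any one variable $t$ maps $C^\infty(\mathbb R^T)$ onto itself. Given $g$, use a cutoff to write $g=g_++g_-$, where $g_+=0$ for $t\le-1$ and $g_-=0$ for $t\ge1$. The locally finite sum

$$F(t)=2\alpha\sum_{n\ge0}\big[g_+(t-(2n+1)\alpha)-g_-(t+(2n+1)\alpha)\big]$$

satisfies $F(t+\alpha)-F(t-\alpha)=2\alpha g(t)$, that is, $u_\alpha*\partial_tF=g$.

Convolution with $\rho_\alpha$ is also onto, because $\rho_\alpha*(f+\alpha^2\pi^{-2}\partial_t^2f)=u_\alpha*f$. Applying these two facts in each variable yields a smooth map $\hat z$ with $\rho^{\otimes T}*\hat z=\phi^{-1}$. Under (6) we have $\mathbb E\{\hat z(y)\}=z$, so $cA^{-1}\hat z(y)$ is unbiased for $s$. Its variance is finite because $\zeta$ is bounded. ∎

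The theorem settles the minimax problem for all power means $M_\nu(\lambda)=(T^{-1}\sum_k\lambda_k^\nu)^{1/\nu}$, where $M_0$ is the geometric mean.

*Corollary 1:* Let $T\ge2$. The infimum of $\sup_sM_\nu(\lambda(s))$ over causal policies is one for $\nu\ge0$, and the greedy policy attains it. For $\nu<0$ the infimum is zero.

*Proof:* For $\nu\ge0$, use $M_\nu\ge M_0$ and (4). For $\nu<0$, we have $M_\nu\le T^{-1/\nu}\lambda_T$, and Theorem 1(ii) makes $\lambda_T$ uniformly as small as desired. ∎

## IV. Guarantees on the Cramér-Rao Bound

We now solve Problem 2. For $a\in\mathbb R^T$, let $w(a)$ be the length of the interval $\{a^\top b:b\in\mathcal B\}$. Expressing $b$ through the states of charge gives

$$w(a)=c\sum_{k=1}^T|a_k-a_{k+1}|,\qquad a_{T+1}:=0 .$$

By (2) and $\|A\|\le T$,

$$\text{the }k\text{th largest eigenvalue of }\mathcal I(s)\text{ is at most }4\pi^2T^2\lambda_k(s)/c^2.\tag{7}$$

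*Theorem 2:* (i) If $W=aa^\top\ne0$, then $\mathcal V(W)=w(a)^2/(4\pi^2)$. The value is the same over blind policies, causal policies, and all policies.

(ii) Let $T\ge2$. For every $M$, there is a causal policy under which, at every load, $\mathcal I(s)$ is invertible and at least $T-1$ eigenvalues of $\mathcal I(s)^{-1}$ exceed $M$. Hence $\mathcal V(W)=\infty$ whenever $\mathrm{rank}\,W\ge2$, already over causal policies.

*Proof:* *Upper bound in (i).* We use a penalization in the manner of Ekeland [17]. Take any policy. Let $m$ be the midpoint of $\{a^\top b:b\in\mathcal B\}$, and fix $0<\kappa<\pi/w(a)$ and $\epsilon>0$. The function

$$f(x,s)=\kappa\tan\big(\kappa(a^\top(s-x)-m)\big)$$

is smooth and bounded on a neighbourhood of the feasible pairs, and $\nabla_sf=(\kappa^2+f^2)a$.

For $s_0\in\mathcal S$, put $\chi(x)=\epsilon\|x-s_0\|_2$ and $F(s)=\mathbb E\{f(x,s)+\chi(x)\}$. Then $F$ is $C^1$, and $F(s)$ differs from $\epsilon\|s-s_0\|_2$ by at most a constant $C$ independent of $s$ and $s_0$. Choose $s_0$ so that $\mathcal S$ contains a closed ball around it of radius greater than $2C/\epsilon$. The minimum of $F$ over this ball is attained at an interior point $s$. There, by (1),

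$$0=(\kappa^2+\omega^2)a+\mathbb E\{(f+\chi-\mathbb E\chi)\ell\},\qquad\omega:=(\mathbb E f^2)^{1/2}.$$

We have $|\chi-\mathbb E\chi|\le\epsilon\,\mathrm{diam}\,\mathcal B$ almost surely. So the Cauchy–Schwarz inequality gives, for all $v$,

$$|a^\top v|\le\frac{\omega+\epsilon\,\mathrm{diam}\,\mathcal B}{\kappa^2+\omega^2}\sqrt{v^\top\mathcal I(s)v}\le\Big(\frac1{2\kappa}+\frac{\epsilon\,\mathrm{diam}\,\mathcal B}{\kappa^2}\Big)\sqrt{v^\top\mathcal I(s)v}.$$

Apply (3), and let $\epsilon\to0$ and $\kappa\to\pi/w(a)$.

*Lower bound in (i).* Take interior points $b^\pm$ of $\mathcal B$ and put $v=b^+-b^-$. Consider the blind policy $b=(b^++b^-)/2+\zeta v+\xi$. Here $\zeta\sim\rho_{1/2}$, and $\xi$ is independent with a smooth density of sufficiently small support. Shifting $s$ along $v$ amounts to shifting $\zeta$, so data processing gives $v^\top\mathcal Iv\le4\pi^2$. By (3),

$$a^\top\mathcal I^{-1}a\ge(a^\top v)^2/(4\pi^2)\quad\text{for every }a.\tag{8}$$

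Now let $a^\top v\to w(a)$.

*Part (ii).* Apply Theorem 1(ii) to the list $(2\epsilon^{1-T},\epsilon,\dots,\epsilon)$ with small $\epsilon$, and use (7). This proves the first claim. If $\mathrm{rank}\,W\ge2$, then $W$ dominates a positive multiple of the orthogonal projection onto a plane. At every $s$, this plane contains a unit vector in the span of the $T-1$ leading eigenvectors of $\mathcal I(s)^{-1}$. Thus $\mathrm{Tr}(W\mathcal I(s)^{-1})$ is at least a fixed positive multiple of $M$. ∎

Large bounds do not require much extra information in any direction. A fixed fractional allowance over the greedy policy already turns linear growth in $T$ into exponential growth.

*Corollary 2:* Over blind policies, $\sup\mathrm{Tr}(\mathcal I^{-1})=(4T-3)c^2/(4\pi^2)$. For $T\ge2$ and $\Lambda>1$, let $\mathcal V_\Lambda$ be the supremum of $\inf_s\mathrm{Tr}(\mathcal I(s)^{-1})$ over causal policies with $\mathcal I(s)\preceq\Lambda\mathcal I_0$ for all $s$. Then

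$$\frac{\Lambda^{T-1}}{T^2}\le\frac{4\pi^2}{c^2}\mathcal V_\Lambda\le(2T-1)\Lambda^{T-1}.$$

*Proof:* A blind policy has constant $\mathcal I$. Summing Theorem 2(i) over the coordinate vectors, with $w(e_1)=c$ and $w(e_k)=2c$ for $k\ge2$, bounds the trace from above. For the reverse inequality, let $b^\pm$ approach the two schedules that alternate between an empty and a full battery. Then $\|v\|_2^2\to(4T-3)c^2$, and (8) applies.

For the lower bound on $\mathcal V_\Lambda$, use the list $(\Lambda,\dots,\Lambda,(1+\epsilon)\Lambda^{1-T})$ and (7). For the upper bound, (4) gives a load with $\prod_k\lambda_k\ge1-\epsilon$. At that load, $\mathcal I(s)\succeq(1-\epsilon)\Lambda^{1-T}\mathcal I_0$. Finally, $\mathrm{Tr}(\mathcal I_0^{-1})=(2T-1)c^2/(4\pi^2)$. ∎

*Remark 1:* Theorem 2(ii) exposes a weakness of the privacy measure. Unbiased estimators exist, and each has enormous variance at every load. Yet the readings are almost indistinguishable from those of the greedy policy, and the biased estimator $\hat s=x$ errs by at most $c$ per slot. Parts (i) and (ii) are compatible because the exposed direction varies with the load.

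## V. Extensions to Policies with Look-Ahead

The constructions of this section use *soft quantizers*. Fix a translate of $d\mathbb Z$ and a number $0<r<d/2$. Fix also a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,-r]$ and $\pi/2$ on $[r,\infty)$. An input $t$ between consecutive grid points with midpoint $m$ is rounded up with probability $\sin^2\vartheta(t-m)$, and down otherwise.

The rounding error is at most $d/2+r$. The Fisher information is $4v(t)^2$, where $v(t)=\vartheta'(t-m)$ is called the *speed*.

To satisfy Assumption 1, we add to such discrete outputs an independent noise with a smooth density of very small support. The grid point can still be recovered, so the Fisher information is unchanged. This step is left implicit below.

### A. A Bound for All Policies

*Theorem 3:* For every policy and every closed axis-parallel unit cube $Q\subset\mathcal Z$,

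$$\int_Q\sqrt{\det G(z)}\,\mathrm dz\ge2^{-T}.\tag{9}$$

In particular, every guaranteed list has $\prod_k\mu_k\ge4^{-T}$. The constant in (9) is the best possible, even for causal policies.

*Proof:* We adapt the argument of [15]. Let $t$ be the centre of $Q$, and put $P_k(z)=\mathbb P\{y_k>t_k\mid z\}$. By feasibility, $P_k=0$ on the face $z_k=t_k-\frac12$ and $P_k=1$ on the opposite face.

The Poincaré–Miranda theorem [18] states that a continuous map from a cube to $\mathbb R^T$ has a zero if, for each $k$, its $k$th component is nonpositive on the lower $k$th face and nonnegative on the upper one. Hence $P=(P_1,\dots,P_T)$ takes every value in $(0,1)^T$.

On the open set $Q'=\{z\in Q:P(z)\in(0,1)^T\}$, define $\theta_k=2\arcsin\sqrt{P_k}$. Then $\theta$ is $C^1$ and maps $Q'$ onto $(0,\pi)^T$. By (1) and the Cauchy–Schwarz inequality,

$$|v^\top\nabla\theta_k|=\frac{|v^\top\nabla P_k|}{\sqrt{P_k(1-P_k)}}\le2\pi\|G^{1/2}v\|_2\quad\text{for all }v .$$

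Thus $\nabla\theta_k=2\pi G^{1/2}n_k$ with $\|n_k\|_2\le1$. Hadamard's inequality gives $|\det\theta'|\le(2\pi)^T\sqrt{\det G}$, and the area formula gives $\int_{Q'}|\det\theta'|\ge\pi^T$. This proves (9).

For sharpness, apply independent soft quantizers with $d<1$ and $d/2+r<1/2$ to the coordinates of $z$. This policy is causal, and $\sqrt{\det G}=\prod_k(v(z_k)/\pi)$ is periodic with mean $(2d)^{-T}$. Some unit cube in $\mathcal Z$ therefore has integral at most $(2d)^{-T}$. Let $d\to1$. ∎

### B. One Slot of Look-Ahead

The causal policy just used lowers the average of $\sqrt{\det G}$ by concentrating it on a small set of loads. With look-ahead, the worst case can be lowered too.

*Theorem 4:* For $T\ge2$ and $\delta>0$, some policy with one slot of look-ahead guarantees a list with

$$\prod_k\mu_k\le(3/\pi)^{2\lfloor T/2\rfloor}+\delta .$$

*Proof:* It suffices to construct a policy for $T=2$ that is defined for all $z\in\mathbb R^2$. For general $T$, apply it independently to consecutive pairs of coordinates of $z$, with greedy noise in any remaining slot. The matrix $G$ is then block diagonal, and the lists can be merged. Fix a small $\epsilon>0$.

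*Step 1: A small determinant.* Take soft quantizers $\mathsf Q_0$ and $\mathsf Q_1$ on the grids $\frac23\mathbb Z$ and $\frac13+\frac23\mathbb Z$. Choose $r<\frac16$ close enough to $\frac16$ that their speeds $v_0,v_1$ can be kept below $(1+\epsilon)3\pi/2$. The supports of the speeds lie in the disjoint closed sets

$$E_0=\tfrac13+\tfrac23\mathbb Z+[-r,r],\qquad E_1=\tfrac23\mathbb Z+[-r,r].$$

Let $\chi:\mathbb R\to[0,1]$ be smooth and $\frac23$-periodic, equal to one near $E_0$ and to zero near $E_1$.

Next choose a smooth 1-periodic $\beta_0:\mathbb R\to[0,\pi/2]$ that equals $0$ near $\mathbb Z$, equals $\pi/2$ near $\frac12+\mathbb Z$, and satisfies $|(\sin\beta_0)'|\le2(1+\epsilon)$. To obtain it, take a smooth 1-periodic $g:\mathbb R\to[0,1]$ with plateaus $0$ and $1$ at these places and maximal slope slightly above 2. Then solve

$$\sin\beta_0+\epsilon'\beta_0=(1+\epsilon'\pi/2)\,g$$

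with a small $\epsilon'>0$. The solution is smooth because $\cos\beta_0+\epsilon'>0$. Put

$$\beta_1(t)=\tfrac\pi2-\beta_0(t+\tfrac12),\qquad\beta(z)=\chi(z_1)\beta_0(z_2)+(1-\chi(z_1))\beta_1(z_2).$$

The policy has two branches:

- With probability $\cos^2\beta(z)$, let $y_2$ be the point of $\mathbb Z$ nearest to $z_2$, and let $y_1=\mathsf Q_0(z_1)$.
- With probability $\sin^2\beta(z)$, let $y_2$ be the point of $\frac12+\mathbb Z$ nearest to $z_2$, and let $y_1=\mathsf Q_1(z_1)$.

Each branch has probability zero near the values of $z_2$ where its nearest point jumps. So the output probabilities are smooth in $z$, and $\|y-z\|_\infty$ is bounded by a constant below $\frac12$. By the chain rule for Fisher information, the normalized matrix of this policy is

$$G_0=\pi^{-2}\big[\nabla\beta\nabla\beta^\top+(v_0^2\cos^2\beta+v_1^2\sin^2\beta)\,e_1e_1^\top\big].$$

Therefore

$$\pi^2\sqrt{\det G_0}=\begin{cases}v_0(z_1)\,|(\sin\beta_0)'(z_2)|,&z_1\in E_0,\\ v_1(z_1)\,|(\cos\beta_1)'(z_2)|,&z_1\in E_1,\\0,&\text{otherwise.}\end{cases}$$

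Since $\cos\beta_1(t)=\sin\beta_0(t+\frac12)$, this is at most $3\pi(1+\epsilon)^2$ everywhere. Thus $\det G_0\le(1+\epsilon)^4(3/\pi)^2$.

*Step 2: Uniform bounds on the eigenvalues.* The matrix $G_0$ is smooth and doubly periodic. Add a small positive multiple of $I$ to obtain $\tilde G\succ0$ with

$$\det\tilde G\le\Delta:=(1+\epsilon)^5(3/\pi)^2,$$

and put $n=\tilde G_{22}^{-1/2}$. With $\tau,\Psi,\Theta$ and $\eta\le\epsilon/2$ as in the proof of Lemma 3, feed the policy of Step 1 with the input

$$\psi(z)=\Big(z_1+\frac{\Theta(Nz_1)}{(1-\eta)N},\ \ z_2+\frac{Kn(z)\Psi(Nz_1)}N\Big).$$

For fixed $K$, we have uniformly $\psi(z)=z+O(1/N)$ and $\psi'=XD+O(1/N)$, where

$$X=\begin{bmatrix}\tau(Nz_1)/(1-\eta)&0\\Kn(z)&1\end{bmatrix},\qquad D=\mathrm{diag}(\tau(Nz_1),1).$$

For large $N$ the new policy is thus feasible, and its matrix satisfies

$$G=\psi'^\top G_0(\psi)\psi'\preceq DX^\top\tilde G(z)XD+O(1/N)\,I .$$

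By the choice of $n$, we have $X^\top\tilde GX=K^2e_1e_1^\top+O(K)$, uniformly in $z$ and $N$. Fix $K$ so large that its larger eigenvalue always lies in $[K^2/(1+\epsilon),(1+\epsilon)K^2]$. Its determinant is at most $\Delta/(1-\eta)^2$, which bounds its smaller eigenvalue. The contraction $D$ increases neither eigenvalue. So for large $N$ the policy guarantees

$$\mu_1=(1+\epsilon)^2K^2,\qquad\mu_2=\frac{(1+\epsilon)^2\Delta}{(1-\eta)^2K^2}.$$

As $\epsilon\to0$, the product tends to $(3/\pi)^2$. ∎

## VI. Example

The divergence in Theorem 2(ii) can be checked by hand for $T=2$. For $K\ge1$, let $y=\phi(z)+\zeta$ with independent $\zeta_1,\zeta_2\sim\rho_{1/4}$ and

$$\phi_1=z_1+\frac{1-1/K}{8K}\sin(8Kz_1),\qquad\phi_2=z_2+\frac14\sin(4Kz_1).$$

This policy is feasible and causal, and $G=4\phi'^\top\phi'$.

Write $\tau=\cos(4Kz_1)$. Then $0<\partial_1\phi_1\le1/K+2\tau^2$, and $\phi'$ maps the vector $(1,-K\tau)$ to $(\partial_1\phi_1,0)$. Hence

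$$\sigma_2(\phi')\le\frac{1/K+2\tau^2}{\sqrt{1+K^2\tau^2}}\le\frac3K .$$

Since $\|A\|^2<3$, every load satisfies

$$\mathrm{Tr}(\mathcal I(s)^{-1})\ge\frac{K^2}{108}\cdot\frac{c^2}{4\pi^2}.$$

In units of $c^2/(4\pi^2)$, the greedy policy gives 3 and no blind policy exceeds 5. The policy above, with $K=100$, gives more than 92 at every load.

## VII. Conclusions and Future Work

For an ideal battery with unbounded loads, the eigenvalue bounds that a causal policy can guarantee are governed by their product, with threshold one. The greedy policy is therefore minimax among causal policies for the determinant, while the worst-case trace of the inverse has no finite optimum when $T\ge2$. Criteria based on the determinant or on one linear query do not degenerate in this way.

Two questions are not settled here. Theorem 1 does not decide lists with product exactly one, apart from the list attained by the greedy policy. For unrestricted look-ahead and $T\ge2$, the infimum of the guaranteed products is only shown to lie between $4^{-T}$ and $(3/\pi)^{2\lfloor T/2\rfloor}$.
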